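# The Query Complexity of Robust Estimation for the Erdős–Rényi Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a corrupted Erdős–Rényi graph must be read to estimate its edge probability. Suppose an omniscient adversary rewires an $\varepsilon$-fraction of the vertices, with $\varepsilon\le 1/4$. The number of adaptive edge queries necessary and sufficient for error $\delta$ is
$$\tilde\Theta\left(\frac1{\delta^2}+\frac{\varepsilon^6}{\delta^4}\right),$$
down to a logarithmic factor above the smallest error attainable from the whole graph. Up to logarithms, robustness is therefore free exactly when $\delta\ge\varepsilon^3$. For $\varepsilon\ge n^{-1/4}$, a near-optimal estimate requires reading only an $\tilde O(\varepsilon^2)$ fraction of the graph.

For fixed $\varepsilon$ we also determine the trade-off between time and accuracy. The best error in time $T\in[n,n^2]$ is $\tilde\Theta(T^{-1/4})$, even if all degrees are supplied for free. At $T=n$, this extends the rate of Lee, Chemmala, and Chakravarthy to the omniscient adversary and shows that it is then optimal. At $T=n^2$, it gives a near-optimal estimator in quadratic time, where the previous bound was cubic.

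## 1. Introduction

The edge probability of an Erdős–Rényi graph can be estimated to error $\delta$ by inspecting $O(\delta^{-2})$ random pairs of vertices. This fails once some vertices are corrupted, because they can bias the degree of every other vertex while keeping their own degrees ordinary. Known estimators that overcome this effect read the entire graph. This paper asks how much reading, and how much time, robustness actually requires.

### 1.1. Problem Setup

In $G(n,p)$, each pair of vertices in $V=[n]$ is an edge independently with probability $p$. We use the corruption model of Acharya, Jain, Kamath, Suresh, and Zhang [1].

**Definition 1.1.** *An $\varepsilon$-omniscient adversary sees $p$ and $G\sim G(n,p)$, chooses a set $B$ of at most $\varepsilon n$ vertices, and arbitrarily changes the pairs that meet $B$.*

An algorithm knows $n$ and $\varepsilon$. A *query* reveals whether a chosen pair is an edge of the corrupted graph. Queries may depend on earlier answers. Running time counts queries, arithmetic operations, and random draws.

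**Definition 1.2.** *$Q(n,\varepsilon,\delta)$ is the least number of queries with which a randomized algorithm achieves $|\hat p-p|\le\delta$ with probability at least $2/3$, for every $p\in[0,1]$ and every $\varepsilon$-omniscient adversary.*

### 1.2. Related Work

Acharya et al. [1] showed that, in the worst case over $p$, the best error from the whole graph is $\tilde\Theta(\varepsilon/\sqrt n+1/n)$. Their spectral algorithm takes time $\tilde O(\varepsilon n^3+n^2)$ for $\varepsilon<1/60$. The sum-of-squares algorithms of [3, 4] treat sparse graphs, and [4] allows every $\varepsilon<1/2$. These papers obtain smaller errors for small $p$, which we do not pursue.

Our starting point is the Mean-Adjusted Median of Lee, Chemmala, and Chakravarthy [10]. Given the degrees, it runs in time $O(n)$. They derive error $O(n^{-1/4})$ against a $(q,\varepsilon)$-oblivious adversary, which resamples all pairs meeting a random set with one probability $q$. They ask for guarantees against omniscient adversaries. Our last step uses their idea of correcting a robust average of the degrees by the ordinary mean.

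Query complexity has been studied for planted cliques [11] and planted dense subgraphs [9]. Quartic dependence on the accuracy appears in non-adaptive eigenvalue estimation [13] and in testing MAX-CUT, for which He [8] proves a quartic non-adaptive bound and a cubic adaptive lower bound. Our algorithm must remove arbitrarily many planted structures, at all scales, within the budget for detecting one.

We borrow four further ideas. Filtering by a high matrix power is used in [5]. Extending a solution found on a sample goes back to [7]. Our sampling lemma uses Maurey's empirical method, as in [12]. Our lower bound builds on the martingale induction of Girish, Tal, and Wu [6].

### 1.3. Contributions

1. We prove $Q=\tilde\Theta(\delta^{-2}+\varepsilon^6\delta^{-4})$ (Theorem 7.1). The upper bound holds against omniscient adversaries. The lower bound needs only an adversary that never sees the graph.
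2. We attain error $\delta$ in time $\tilde O(\delta^{-2}+\varepsilon^4\delta^{-4})$ (Theorem 7.1).
3. For fixed $\varepsilon$, we show that the optimal error in time $T$ is $\tilde\Theta(T^{-1/4})$, with or without the degree sequence (Theorem 7.2).

## 2. Notation

$A^\circ$ and $A$: Adjacency matrices before and after corruption.

$F=V\setminus B$: The uncorrupted vertices.

$M^\circ=A^\circ-pJ$ and $M=A-pJ$, where $J$ is the all-ones matrix.

$W(X,Y)$: The sum of the entries of a matrix $W$ over $X\times Y$.

$W_S$: The principal submatrix of $W$ on $S$.

$(x,y)$-block: A pair of vertex sets $X,Y$, possibly overlapping, with $|X|\le x$ and $|Y|\le y$.

The letters $c,C$ denote positive absolute constants, and tildes in asymptotic notation hide logarithms. "With high probability" means with probability $1-o(1)$, uniformly in $p$ and the adversary.

In Sections 3–5, $n$ is large and $|B|\le b$ for a known integer $b$ with $\sqrt n\le b\le0.3n$. With high probability,
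$$\|M^\circ\|\le\sigma:=C_0\sqrt n,\qquad \max_v|M^\circ(v,V)|\le C_0\sqrt{n\log n},\qquad |M^\circ(V,V)|\le C_0n\sqrt{\log n}\tag{1}$$
for a constant $C_0\ge1$. The first bound is [14, Corollary 4.4.8], and the others follow from Hoeffding's inequality. We assume (1) in those sections.

## 3. Mean-Adjusted Clipping

We first show that it suffices to eliminate biased blocks of side $b$.

**Definition 3.1.** *A set $S$ is **clean** if $|S|\ge n/4$, $|V\setminus S|\le C_1b$, and every $(b,b)$-block in $S$ satisfies $|M(X,Y)|\le C_1b\sqrt n$. Here $C_1$ is a sufficiently large constant.*

In a clean set, the remaining bias comes from edges between corrupted and uncorrupted vertices. The mean degree counts this bias twice and the clipped mean counts it once, so the two can be combined to cancel it.

> **Algorithm 1** Mean-Adjusted Clipping
>
> **Require:** clean set $S$, bound $b$
> 1. $\bar p\leftarrow$ average of $A_{vw}$ over $\lceil n^3/b^2\rceil$ independent uniform pairs in $S\times S$.
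> 2. $\tau\leftarrow C_2\sqrt{\log n/n}$.
> 3. Draw $\lceil n^2b^{-2}\log n\rceil$ independent uniform vertices $v\in S$. Clip each $A(v,S)/|S|$ to $[\bar p-\tau,\bar p+\tau]$, and let $\tilde p$ be the average.
> 4. **return** $2\tilde p-\bar p$.

**Theorem 3.2.** *For a suitable constant $C_2$, Algorithm 1 uses $O(n^3b^{-2}\log n)$ queries and time. With high probability its error is $O(b\sqrt{\log n}/n^{3/2})$.*

*Proof.* Put $s=|S|$, $S_F=S\cap F$, $S_B=S\cap B$, $U=V\setminus S_F$, and $\omega=b\sqrt{n\log n}$. Since $|U|=O(b)$ and $b\ge\sqrt n$, (1) gives
$$M(S_F,S_F)=M^\circ(V,V)-2M^\circ(U,V)+M^\circ(U,U)=O(\omega).$$
Cleanliness gives $M(S_B,S_B)=O(\omega)$. Let $z=M(S_F,S_B)$. Splitting $S_F$ into sets of size at most $b$ shows that $z=O(n^{3/2})$. By Hoeffding's inequality, with high probability,
$$s^2(\bar p-p)=M(S,S)+O(\omega)=2z+O(\omega).\tag{2}$$
In particular, $|\bar p-p|\le\tau/2$ if $C_2$ is large.

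Every $X\subseteq S_F$ with $|X|\le b$ satisfies
$$M(X,S)=M^\circ(X,V)-M^\circ(X,U)+M(X,S_B)=O(\omega).\tag{3}$$
A vertex clipped from above has $M(v,S)\ge s\tau/2$. If $S_F$ contained $b$ such vertices, they would violate (3) for large $C_2$. Hence (3) applies to the set of all of them, and clipping them changes the sum of degrees by $O(\omega)$. The same holds for clipping from below.

Each vertex of $S_B$ has clipped value within $3\tau/2$ of $p$. Consequently, the mean clipped value over $S$ is $p+(M(S_F,S)+O(\omega))/s^2$. With high probability, sampling adds error $O(\tau b/n)=O(\omega/s^2)$. Thus
$$s^2(\tilde p-p)=z+O(\omega).$$
Combining this with (2) gives $2\tilde p-\bar p-p=O(\omega/n^2)$. □

## 4. Power-Based Filtering

Our first way of finding a clean set reads the whole graph in nearly linear time. Set $K=1000$, $\gamma=1/1000$, and $j=\lceil\log_2n\rceil$.

> **Algorithm 2** Power-Based Filtering
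>
> **procedure** Filter$(p',\rho)$: start with $S=V$ and repeat:
> 1. With $W=(A-p'J)_S$, compute scores $t_v\in(1\pm\gamma)(W^{2j})_{vv}$.
> 2. If $\sum_vt_v\le(K\rho)^{2j}$, **return** $S$.
> 3. Delete vertices one at a time, with probabilities proportional to $t_v$, until the deleted vertices carry at least a $\gamma$-fraction of the total score. **Fail** as soon as $|V\setminus S|>2.1b$.
>
> **main:** $p_0\leftarrow1/2$. For $\rho=2^i\sigma$, with $i$ decreasing from $\lceil\log_2(n/\sigma)\rceil$ to $1$:
> 1. Run Filter$(p',\rho)$ for each multiple $p'\in[0,1]$ of $\rho/(2n)$ with $|p'-p_0|\le61K\rho/n$.
> 2. Let $(p_0,S)$ be the value of $p'$ and the output of any successful run.
>
> **return** the last $(p_0,S)$.

**Theorem 4.1.** *With high probability, Algorithm 2 runs in time $O(n^2\log^5n)$ and returns a clean set $S$ and a value $p_0$ with $|p_0-p|=O(n^{-1/2})$.*

*Proof.* **Running time.** Compute $t_v$ by averaging $(W^jg)_v^2$ over $O(\log n)$ standard Gaussian vectors $g$. This takes time $O(n^2\log^2n)$. By the chi-square tail bound, all scores are accurate with probability $1-n^{-2}$.

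Let $\Phi=\operatorname{tr}W^{2j}$, and let $S'$ be the set left after one round. For an orthonormal eigenbasis $(\phi_i)$ of $W_{S'}$, Jensen's inequality gives
$$\operatorname{tr}(W_{S'})^{2j}=\sum_i(\phi_i^\top W\phi_i)^{2j}\le\sum_{v\in S'}(W^{2j})_{vv}\le(1-\gamma/2)\Phi.$$
Initially $\Phi\le n^{2j}$, so a call has $O(\log^2n)$ rounds. There are $O(\log n)$ calls.

**A call with $|p'-p|\le\rho/(2n)$ succeeds.** In this case $\|(A-p'J)_F\|\le\sigma+\rho/2\le\rho$. Let $P$ and $\bar P$ project onto the corrupted and uncorrupted coordinates of $S$. In Frobenius norm,
$$\|\bar PW^j\|_{\rm Fr}\le\rho\|W^{j-1}\|_{\rm Fr}+\|WPW^{j-1}\|_{\rm Fr}.$$
By Hölder's inequality, the first term is at most $\rho n^{1/(2j)}\Phi^{(j-1)/(2j)}$. This is at most $2\sqrt\Phi/K$ whenever step 3 is reached.

For the second term, write $P$ in an eigenbasis of $W$. Young's inequality and $P^2=P$ give
$$\sum_{a,d}P_{ad}^2\lambda_a^2\lambda_d^{2j-2}\le\sum_{a,d}P_{ad}^2\Big(\tfrac1j\lambda_a^{2j}+\tfrac{j-1}j\lambda_d^{2j}\Big)=\|PW^j\|_{\rm Fr}^2.$$
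Since $\|PW^j\|_{\rm Fr}^2+\|\bar PW^j\|_{\rm Fr}^2=\Phi$, we obtain
$$\sum_{v\in S\cap B}(W^{2j})_{vv}=\|PW^j\|_{\rm Fr}^2\ge(1/2-\sqrt2/K)\Phi.$$
After allowing for score errors and for deletions earlier in the round, each deleted vertex is corrupted with conditional probability at least $0.49$. Only $b$ vertices can be corrupted, and $0.49\cdot2.1>1$. By Azuma's inequality, the call fails with probability $e^{-\Omega(b)}$.

**Every successful call is accurate.** Its output has $\|W\|\le2K\rho$ and $|S\cap F|\ge n-3.1b\ge0.07n$. Restricting to $S\cap F$ gives $0.07n|p'-p|\le2K\rho+\sigma$, so $|p'-p|\le30K\rho/n$.

By induction, each level therefore tries some $p'$ within $\rho/(2n)$ of $p$. At the last level $\rho=2\sigma$. Hence $|p_0-p|=O(n^{-1/2})$ and $\|M_S\|=O(\sqrt n)$, which makes $S$ clean. □

## 5. Block-Based Filtering

We now find a clean set with $\tilde O(b^2)$ queries. If $b\ge cn/\log^2n$, reading the whole graph for Algorithm 2 already meets this budget. So assume $b<cn/\log^2n$ for a small constant $c$, and round $b$ up to a power of two.

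Lemma A.2 provides a procedure Find$(S,x,y)$ for the matrix $W=A-p_0J$. It uses $O(xy\log^4n)$ queries and returns either nothing or an $(x,y)$-block in $S$ with
$$|W(X,Y)|\ge8\sigma\sqrt{xy}.$$
We say that it *misses* if it returns nothing although some $(x,y)$-block in $S$ has $|W(X,Y)|\ge8000\sigma\sqrt{xy}$. A miss has probability at most $n^{-2}$.

A biased block can consist mostly of uncorrupted vertices. We avoid such blocks by always using the smallest scale at which one is found. Put $\kappa=2^{-24}$.

> **Algorithm 3** Block-Based Filtering
> 1. Obtain $p_0$ by running Algorithm 2 on $b$ random vertices, with corruption bound $\lfloor0.3b\rfloor$. Set $S\leftarrow V$.
> 2. Call Find$(S,x,y)$ for powers of two $x,y\le b$, in increasing order of $xy$, until a block $(X,Y)$ is found. If none is found, **return** $S$.
> 3. Pad $X,Y$ with dummy elements to sizes $x,y$. With $z=\min(x,y)$, delete from $S$ a uniformly random $z$-subset of each.
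> 4. **Fail** if the sum of all values of $z$ exceeds $100b/\kappa$. Otherwise go to step 2.

**Theorem 5.1.** *A clean set can be found with probability at least $0.98$ using $O(b^2\log^5n)$ queries.*

*Proof.* Step 1 uses at most $b^2$ queries. A pass through step 2 that stops at $(x,y)$ costs $O(xy\log^5n)=O(bz\log^5n)$, and a final unsuccessful pass costs $O(b^2\log^5n)$. Step 4 then gives the query bound. It also limits the number of calls to $O(b\log^2n)$, so with high probability none misses.

By Markov's inequality, the sample in step 1 respects its corruption bound with high probability. Theorem 4.1 then gives $|p_0-p|=O(b^{-1/2})\le\sqrt n/b$. Hence, for $x,y\le b$, each $(x,y)$-block inside $F$ satisfies $|W(X,Y)|\le2\sigma\sqrt{xy}$.

Consider a block found in a pass without a miss. Suppose that $|X\cap B|\le\kappa x$ and $|Y\cap B|\le\kappa y$. The scales $(\kappa x,y)$ and $(x,\kappa y)$ were tried earlier, unless the corresponding intersection is empty. Therefore
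$$\begin{aligned}|W(X,Y)|&\le|W(X\cap B,Y)|+|W(X\cap F,Y\cap B)|+|W(X\cap F,Y\cap F)|\\&\le(16000\sqrt\kappa+2)\sigma\sqrt{xy}<8\sigma\sqrt{xy},\end{aligned}$$
a contradiction. Thus step 3 deletes at least $\kappa z$ corrupted vertices in expectation.

It follows that the expected sum of $z$ before the first miss is at most $b/\kappa$. By Markov's inequality, the algorithm fails with probability at most $0.01+o(1)$. Otherwise it deletes $O(b)=o(n)$ vertices. Since the last call at scale $(b,b)$ did not miss, every remaining $(b,b)$-block satisfies
$$|M(X,Y)|\le8000\sigma b+|p_0-p|b^2=O(b\sqrt n).\qquad□$$

## 6. Degree-Balanced Adversary

The lower bound uses an adversary with two rewiring probabilities, one inside $B$ and one between $B$ and $F$. They are chosen so that all vertices have the same expected degree.

**Definition 6.1.** *Let $\nu,\theta\in(0,1]$. Draw independent labels $u_v$, equal to $1$ with probability $\nu/(1+\nu)$ and to $-\nu$ otherwise. Under $\mathbb P_1$, given the labels, each pair $\{v,w\}$ is independently an edge with probability $(1+\theta u_vu_w)/2$. Let $\mathbb P_0=G(n,1/2)$.*

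We have $\mathbb Eu_v=0$ and $\mathbb Eu_v^2=\nu$. With $B=\{v:u_v=1\}$, the law $\mathbb P_1$ is a corruption of $G(n,p)$ for
$$p=(1+\theta\nu^2)/2.\tag{4}$$
All degrees are $n/2+o(n)$ with high probability. In particular, the Mean-Adjusted Median returns $1/2+o(1)$ and is inconsistent for fixed $\nu,\theta$.

**Theorem 6.2.** *Suppose that $m\ge\max(3,1/\nu)$ and*
$$\theta^2(\nu\sqrt m+\log m)\log^4m\le c\tag{5}$$
*for a sufficiently small $c$. Then the outputs of any $m$-query algorithm under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $1/4$.*

*Proof.* We may assume that the algorithm is deterministic and makes exactly $m$ distinct queries $e_1,\dots,e_m$, enlarging $V$ if necessary. By symmetry, we may name vertices in order of first appearance, so that $V=[2m]$. Encode the answers as $s_t\in\{\pm1\}$. Under $\mathbb P_0$ they are independent uniform signs.

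Write $u_e=u_vu_w$ for $e=\{v,w\}$, and put
$$L_t(u)=\prod_{i\le t}(1+\theta s_iu_{e_i}),\qquad Z_t(f_1,\dots,f_j)=\mathbb E_u[u_{f_1}\cdots u_{f_j}L_t(u)].$$
Here $\mathbb E_u$ averages over the label distribution with the answers held fixed. The likelihood ratio of the answers is $Z=\mathbb E_uL_m(u)$.

Let $\ell=\lceil\nu\sqrt m+\log m\rceil$. Expand $L_m$, grouping terms with at least $\ell$ factors by their last $\ell$ factors. This gives $Z-1=\sum_{j=1}^\ell\theta^jX_j$, where
$$X_j=\sum_{t_1<\dots<t_j}s_{t_1}\cdots s_{t_j}\cdot\begin{cases}Z_0(e_{t_1},\dots,e_{t_j}),&j<\ell,\\ Z_{t_1-1}(e_{t_1},\dots,e_{t_\ell}),&j=\ell.\end{cases}$$
Let $Y_j$ be the sum of the squares of the terms of $X_j$. Appendix B proves three bounds under $\mathbb P_0$.

- By Lemma B.1, Markov's inequality, and a union bound with failure probabilities $101^{-j}$, we have $|X_j|\le(C\log m)^j\sqrt{Y_j}$ for all $j$ with probability at least $0.99$.
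- By Lemma B.2, $Y_j\le(C\ell)^j$ for $j<\ell$.
- By Lemma B.5, $Y_\ell\le(C\ell\log^2m)^\ell$ with probability at least $0.98$.

Hence, with probability at least $0.97$,
$$|Z-1|\le\sum_{j\ge1}(C\theta\sqrt\ell\log^2m)^j\le0.1.$$
The total variation distance is at most $\mathbb E_0(1-Z)_+\le0.13$. □

## 7. Results

**Theorem 7.1.** *Let $0<\varepsilon\le1/4$, $0<\delta\le c$, and $\lambda=\log(1/\delta)$. If $n\ge C(\varepsilon^2\delta^{-2}+\delta^{-1})\lambda$, then*
$$c\left(\frac1{\delta^2}+\frac{\varepsilon^6}{\delta^4\lambda^8}\right)\le Q(n,\varepsilon,\delta)\le C\left(\frac{\lambda^2}{\delta^2}+\frac{\varepsilon^6\lambda^7}{\delta^4}\right).$$
*Error $\delta$ is also attainable with probability $2/3$ in time $O((\delta^{-2}+\varepsilon^4\delta^{-4})\lambda^7)$.*

Apart from the factor $\lambda$, the condition on $n$ is necessary, since every estimator has worst-case error $\Omega(\varepsilon/\sqrt n+1/n)$ [1, Theorem 1.5].

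*Proof.* For the upper bounds, replace $\varepsilon$ by $\max(\varepsilon,\sqrt\delta)$. This changes the claimed bounds and the condition on $n$ only by constants. Sample $N=\lceil C'\varepsilon^2\delta^{-2}\lambda\rceil\le n$ distinct vertices, and put $b=\lceil1.1\varepsilon N\rceil$. Then $\sqrt N\le b\le0.3N$.

The sample induces a corruption of $G(N,p)$, with at most $b$ corrupted vertices with high probability. Find a clean set in it and apply Algorithm 1. The error is $O(\varepsilon\sqrt{\log N/N})\le\delta$ for large $C'$. With Theorem 5.1, the number of queries is $O(b^2\log^5N+N^3b^{-2}\log N)$. With Theorem 4.1 instead, the time is $O(N^2\log^5N)$. These are the stated bounds.

For the lower bound, the answers to distinct queries in an uncorrupted graph are independent coin flips, so $Q=\Omega(\delta^{-2})$. This suffices unless $\delta\le\varepsilon^3\lambda^{-4}$. In that case take
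$$\nu=\varepsilon/100,\qquad\theta=5\delta/\nu^2=O(\lambda^{-4}),\qquad m=\lfloor c'\varepsilon^6\delta^{-4}\lambda^{-8}\rfloor.$$
For small $\delta$ we have $m\ge1/\nu$ and $\log m\le4\lambda$. The left side of (5) is $O(\sqrt{c'}+\lambda^{-3})$, so Theorem 6.2 applies for small $c'$.

By Markov's inequality, $|B|\le\varepsilon n$ with probability at least $0.99$. By (4), the two values of $p$ differ by $2.5\delta$. An estimator with error $\delta$ would thus distinguish $\mathbb P_0$ from $\mathbb P_1$ with advantage at least $1/3-0.01>1/4$. Hence $Q>m$. □

**Theorem 7.2.** *Fix $\varepsilon\in(0,1/4]$, let $n$ be large, and let $n\le T\le n^2$. Error $O(T^{-1/4}\log^{7/4}n)$ is attainable with high probability in time $O(T)$. Conversely, for some $c_\varepsilon>0$, no algorithm that is given all degrees and makes $T$ queries guarantees error $c_\varepsilon T^{-1/4}\log^{-5/2}n$ with probability $2/3$.*

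*Proof.* For the upper bound, run Algorithms 2 and 1 on $N=\lfloor\sqrt T\log^{-5/2}n\rfloor$ random vertices, with $b=\lceil1.1\varepsilon N\rceil$.

For the lower bound, take $\nu=\varepsilon/200$ and $\theta=c'_\varepsilon T^{-1/4}\log^{-5/2}n$. Draw a base graph from $\mathbb P_0$ or $\mathbb P_1$ and pad it as in Lemma B.6. Count the added vertices as corrupted. With probability at least $0.99$, at most $\varepsilon n$ vertices are corrupted in total.

Outside an event of probability $o(1)$, the degrees and $T$ queries can be simulated by $m=O_\varepsilon(T\log^2n)$ queries to the base graph. Condition (5) holds for small $c'_\varepsilon$. As above, error $\theta\nu^2/5$ would contradict Theorem 6.2. □

The table compares the methods for $\varepsilon\ge n^{-1/4}$. All rows except the first allow an omniscient adversary.

| Methods | Error | Cost | Authors |
|---|---|---|---|
| Mean-Adjusted Median | $O(n^{-1/4})$ | time $O(n)$, given degrees | Lee et al. [10] |
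| Spectral method | $\tilde O(\varepsilon/\sqrt n)$ | time $\tilde O(\varepsilon n^3)$ | Acharya et al. [1] |
| Sum of squares | $\tilde O(\varepsilon/\sqrt n)$ | polynomial time | Chen et al. [4] |
| Power-Based Filtering on a sample | $\tilde O(\varepsilon n^{-1/4})$ | time $O(n)$ | this paper |
| Power-Based Filtering | $\tilde O(\varepsilon/\sqrt n)$ | time $\tilde O(n^2)$ | this paper |
| Block-Based Filtering | $\tilde O(\varepsilon/\sqrt n)$ | $\tilde O(\varepsilon^2n^2)$ queries | this paper |

## 8. Conclusion

We have determined, up to logarithmic factors, the query complexity of robust estimation jointly in $\varepsilon$ and $\delta$, and its time complexity for each fixed $\varepsilon\le1/4$.

The procedure Find uses exhaustive search, so the query-optimal algorithm does not run in polynomial time. As $\varepsilon\to0$, our fast algorithm pays $\varepsilon^4\delta^{-4}$ where the optimum is $\varepsilon^6\delta^{-4}$. We do not know whether efficient algorithms can close this gap. The sharp dependence on $p$ in sparse graphs also remains open.

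## A. Proofs for Block-Based Filtering

In this appendix $W$ is a symmetric matrix indexed by $S\subseteq V$, with entries in $[-1,1]$. For a vector $a$, define
$$\operatorname{top}_k(a)=\frac1k\max_{|X|\le k}\sum_{v\in X}a_v=\frac1k\int_0^\infty\min\big(k,\#\{v:a_v>\gamma\}\big)\,d\gamma.$$

**Lemma A.1.** *Let $t\le x$ be positive integers, and let $I$ contain each index independently with probability $t/x$. With probability at least $1-n^{-4}$, every $w\ge0$ with $\|w\|_1\le1$ satisfies*
$$\operatorname{top}_t((Ww)_I)\le8\operatorname{top}_x(Ww)+C\log n/\sqrt t.$$

*Proof.* By scaling, it suffices to treat probability vectors. Fix a power of two $\gamma\in[1/(2n),1]$, and let $h=\lceil64\gamma^{-2}\log n\rceil$. Sampling from $w$ and applying Hoeffding's inequality shows that some average $w'$ of $h$ basis vectors satisfies $\|W(w-w')\|_\infty\le\gamma/4$.

There are at most $n^h$ such averages. For each, let $R=\{v:(Ww')_v>3\gamma/4\}$. Since $\mathbb Ee^{|R\cap I|}\le e^{2t|R|/x}$, we have
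$$|R\cap I|\le2t|R|/x+(h+5)\log n$$
except with probability $n^{-h-5}$. Take a union bound over $w'$ and $\gamma$.

Let $N(\gamma)$ and $N_I(\gamma)$ count the entries exceeding $\gamma$ in $Ww$ and $(Ww)_I$. Rounding $\gamma$ down to a power of two gives
$$N_I(\gamma)\le\frac{2t}xN(\gamma/4)+C\gamma^{-2}\log^2n$$
for $\gamma\in[1/n,1]$. This inequality is trivial for all other $\gamma>0$. Thus
$$\min(t,N_I(\gamma))\le\frac{2t}x\min(x,N(\gamma/4))+\min(t,C\gamma^{-2}\log^2n).$$
Integrate over $\gamma$ and divide by $t$. □

**Lemma A.2.** *For $x,y\le2cn/\log^2n$ and small $c$, there is a procedure Find with the properties stated in Section 5.*

*Proof.* Let $\beta=8000\sigma/\sqrt{xy}$. If $\beta>1$, return nothing. Otherwise put $t=\lceil C'\beta^{-2}\log^2n\rceil$ for a large $C'$. Then $t\le2C'xy\log^2n/n\le\min(x,y)$. Perform the following steps for both $W$ and $-W$.

1. Independently sample $I,I'\subseteq S$ at rates $t/x$ and $t/y$. Stop if $|I|>2tn/x$ or $|I'|>2tn/y$.
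2. Read $I\times I'$ and find a $(t,t)$-block $(X_0,Y_0)$ in it with the largest sum.
3. Read $S\times Y_0$ and choose $X$, of size at most $x$, to maximize $W(X,Y_0)$.
4. For each $v\in S$, estimate $W(v,X)/x$ from $t$ random entries. Choose $Y$, of size at most $y$, to maximize the sum of the estimates.
5. Read $X\times Y$ and return the block if $W(X,Y)\ge\beta xy/1000$.

The query count is $O(t^2n^2/(xy)+nt+xy)=O(xy\log^4n)$, and step 5 verifies the output.

Suppose that an $(x,y)$-block has $W(X^*,Y^*)\ge\beta xy$. Each event below fails with probability $O(n^{-3})$. By the Chernoff bound, step 1 does not stop, and both $X^*\cap I$ and $Y^*\cap I'$ have size at most $2t$.

The quantity $W(X^*\cap I,Y^*)/y$ is a sum of independent terms bounded by $1$, with mean at least $\beta t$ and variance at most $t$. By Bernstein's inequality it is at least $3\beta t/4$. Given $I$, the quantity $W(X^*\cap I,Y^*\cap I')/t$ is a sum of independent terms bounded by $2$, with mean at least $3\beta t/4$ and variance at most $4t$. It is therefore at least $\beta t/2$. Splitting this block into four gives $W(X_0,Y_0)\ge\beta t^2/8$.

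For large $C'$, the additive term in Lemma A.1 is at most $\beta/1000$. Applying that lemma to $I$ and $w=\mathbf 1_{Y_0}/t$ gives $W(X,Y_0)\ge\beta xt/65$. Applying it to $I'$ and $w=\mathbf 1_X/x$ then gives $\operatorname{top}_y(Ww)\ge\beta/560$. These choices of $w$ may depend on the samples because the lemma is uniform in $w$.

By Hoeffding's inequality, every estimate in step 4 has error at most $\beta/10^4$. Hence $W(X,Y)\ge(1/560-2/10^4)\beta xy\ge\beta xy/1000$. □

## B. Proofs for the Degree-Balanced Adversary

Lemmas B.1–B.5 use the notation and assumptions of Theorem 6.2 and its proof. Let $H=\{e_1,\dots,e_m\}$ be the graph of queried pairs.

**Lemma B.1.** *For all pairs $f_1,\dots,f_j$, let $a_t(f_1,\dots,f_j)$ be a function of $s_1,\dots,s_{t-1}$. Put*
$$X(t)=\sum_{t_1<\dots<t_j\le t}s_{t_1}\cdots s_{t_j}\,a_{t_1}(e_{t_1},\dots,e_{t_j}),$$
*and let $Y(t)$ be the sum of the squares of these terms. Under $\mathbb P_0$, with $k=2\log m$ and $0/0=0$,*
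$$\Big\|\max_t|X(t)|/\sqrt{Y(t)}\Big\|_k\le(C\log m)^j.$$

*Proof.* We use Burkholder's inequality [2]: martingale differences satisfy $\|\sum d_i\|_k\le(k-1)\|(\sum d_i^2)^{1/2}\|_k$ for $k\ge2$. Also, the maximum of at most $2m^2$ variables has $L^k$ norm at most $(2m^2)^{1/k}=O(1)$ times the largest of their norms.

Group terms by $t_j$ to write $X(t)=\sum_{i\le t}s_i\xi_i$ and $Y(t)=\sum_{i\le t}y_i$. Both $\xi_i$ and $y_i$ are determined before $s_i$. Let $R=\max_i|\xi_i|/\sqrt{y_i}$.

If $j=1$, then $R\le1$. If $j>1$, then $\xi_i,y_i$ are sums of the same form at level $j-1$, with the last argument of $a$ fixed to $e_i$. There are at most $2m^2$ possible values of that argument. Induction therefore gives $\|R\|_k\le O(1)(C\log m)^{j-1}$.

For $h\le t$, define
$$N_{h,t}=Y(h)^{-1/2}\sum_{i=h}^ts_i\xi_i\mathbf 1\{Y(i)\le2Y(h)\},$$
with value zero if $Y(h)=0$. This is a martingale in $t$ whose squared increments sum to at most $2R^2$. Hence $\|\max_{h,t}|N_{h,t}|\|_k=O(k)\|R\|_k$.

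Divide time into epochs. The first starts when $Y$ becomes positive, and an epoch starting at $h$ lasts while $Y(i)\le2Y(h)$. The starting values of $Y$ more than double each time, so
$$|X(t)|\le(1-2^{-1/2})^{-1}\sqrt{Y(t)}\max_{h,t'}|N_{h,t'}|.$$
This completes the induction for large $C$. □

**Lemma B.2.** *For $j<\ell$, we always have $Y_j\le(C\ell)^j$.*

*Proof.* Call an edge set *leafless* if it has no vertex of degree one. We first show that a graph with $m'\ge1$ edges has at most $2(C\sqrt{m'})^j$ leafless sets of $j$ edges.

Let the $\xi_v$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\xi_v=0$ and $\mathbb E\xi_v^d\ge1$ for $d\ne1$. The Hanson–Wright inequality [14, Theorem 6.2.1] shows that the sum of $\xi_v\xi_w$ over the edges has subexponential norm $O(\sqrt{m'})$. For $\zeta=c/\sqrt{m'}$, it follows that
$$\sum_{H'\text{ leafless}}\zeta^{|H'|}\le\mathbb E\prod_{vw}(1+\zeta\xi_v\xi_w)\le\mathbb Ee^{\zeta\sum_{vw}\xi_v\xi_w}\le2,$$
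which proves the count.

Since $\mathbb Eu_v=0$ and $|\mathbb Eu_v^d|\le\nu$ for $d\ge2$, only leafless sets contribute to $Y_j$. A set spanning $h$ vertices contributes at most $\nu^{2h}$. Let $U$ contain each vertex independently with probability $\nu^2$, and let $e(U)$ count the edges of $H$ inside it. Then $Y_j\le2C^j\mathbb E\,e(U)^{j/2}$.

Expand $e(U)^j$ one edge at a time. At most $2j^2$ edges lie within the vertices already used, and any other edge incurs a factor of at most $\nu^2$. Hence $\mathbb E\,e(U)^j\le(2j^2+\nu^2m)^j\le(3\ell^2)^j$. Jensen's inequality finishes the proof. □

To bound $Y_\ell$, we show that the algorithm cannot concentrate its queries on $B$. Set
$$D=\lceil\sqrt m\rceil,\qquad r=\lceil60\ell\log m\rceil.$$
Then $\nu D\le\ell$, and (5) makes $\theta^2r\log m$ as small a constant as we wish.

A vertex is *light at time $t$* if it belongs to at most $D$ of the first $t$ queries. It is *heavy* if it is not light at time $m$. There are at most $2D$ heavy vertices. The *partners* of a vertex are the other endpoints of its queries, in order.

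Time $t$ is *safe* if, in the first $t$ queries, no vertex has more than $2r$ members of $B$ among its first $D$ partners. Every time before a safe time is safe.

A *pick* consists of a stopping time $\tau\in\{0,\dots,m,\infty\}$ for the answers and, when $\tau<\infty$, a vertex determined by $s_1,\dots,s_\tau$ that is light at time $\tau$.

For $0\le k\le m$, let $\mathbb P^{(k)}$ be the joint law of labels and answers in which the first $k$ answers follow $\mathbb P_1$ and the rest are uniform. Thus $\mathbb E^{(k)}f=\mathbb E_0\mathbb E_u[L_kf]$.

**Lemma B.3.** *For picks of distinct vertices $v_1,\dots,v_h$ at times $\tau_1\le\dots\le\tau_h$,*
$$\mathbb P^{(k)}(\tau_h\text{ is finite and safe, and }v_1,\dots,v_h\in B)\le(4\nu)^h.$$

*Proof.* In this proof, write $L_t$ for $L_{\min(t,k)}$ and put $\theta_t=\theta\mathbf 1\{t\le k\}$. Let $\mathcal B_h$ be the event that $\tau_h<\infty$ and $v_1,\dots,v_h\in B$. Obtain $u^{(i)}$ from $u$ by setting the labels of $v_{i+1},\dots,v_h$ to $-\nu$, and define
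$$R_h(u)=\prod_{i=1}^h\frac{L_{\tau_i}(u^{(i)})}{L_{\tau_i}(u^{(i-1)})}.$$

Fix the answers, and obtain $u'$ by changing the label of $v_h$ from $1$ to $-\nu$. This map is injective, and the prior probability of $u$ is $\nu$ times that of $u'$. Moreover,
$$L_{\tau_h}(u)/R_h(u)=L_{\tau_h}(u')/R_{h-1}(u'),$$
where $R_{h-1}$ is formed from the first $h-1$ picks. Changing variables gives
$$\mathbb E^{(k)}[\mathbf 1_{\mathcal B_h}/R_h]\le\nu\,\mathbb E^{(k)}[\mathbf 1_{\mathcal B_{h-1}}/R_{h-1}]\le\dots\le\nu^h.$$
Therefore $\mathbb P^{(k)}(\mathcal B_h,\ R_h\le e^h)\le(e\nu)^h$.

It remains to treat $R_h>e^h$. Condition on $u$, fix distinct $a_1,\dots,a_h\in B$, and define $u^{(i)}$ using these vertices. Let $\chi_{t,i}$ indicate that $t\le\tau_i$, that $t$ is safe, and that $e_t$ is one of the first $D$ queries containing $a_i$. These indicators are determined before $s_t$. Safety gives
$$\sum_{t,i}\chi_{t,i}u_{e_t}^2\le h(2r+\nu^2D)\le3hr.\tag{6}$$
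If $\tau_h$ is finite and safe and $v_i=a_i$ for all $i$, then $\log R_h$ equals
$$\Sigma=\sum_{t,i}\chi_{t,i}\log\frac{1+\theta_ts_tu^{(i)}_{e_t}}{1+\theta_ts_tu^{(i-1)}_{e_t}}.$$

We have $|u_e^{(i)}|\le|u_e|$, and $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. Each query contains at most two of the $a_i$. It follows that $\Sigma\le\sum_tc_ts_t+3\theta^2hr$, for predictable coefficients with $|c_t|\le4\theta|u_{e_t}|\max_i\chi_{t,i}$.

By (6), $\sum c_t^2\le48\theta^2hr$, and the conditional means of the $c_ts_t$ sum to at most $12\theta^2hr$. As $15\theta^2r\le1/2$, the Azuma–Hoeffding inequality gives
$$\mathbb P^{(k)}(\Sigma>h\mid u)\le\exp\left(-\frac h{384\theta^2r}\right)\le(2m^2)^{-h}.$$
A union bound over at most $(2m)^h$ tuples gives probability at most $m^{-h}\le\nu^h$. Finally, $(e\nu)^h+\nu^h\le(4\nu)^h$. □

**Lemma B.4.** *Let $\mathcal E$ be the event that time $m$ is safe and at most $r$ heavy vertices lie in $B$. Then $\mathbb P^{(k)}(\mathcal E^c)\le m^{-\ell}$.*

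*Proof.* Form $2m+1$ lists of picks. The first picks each heavy vertex just before its $(D+1)$-st query. For each vertex $w$, another list picks each of the first $D$ partners of $w$ just before their common query, provided that the partner is then light.

Each list contains at most $2D$ vertices, all distinct. By Lemma B.3, the probability that some list has $r$ members of $B$ picked at safe times is at most
$$(2m+1)\binom{2D}r(4\nu)^r\le(2m+1)(8e\ell/r)^r\le(2m+1)e^{-r}\le m^{-\ell}.$$

Suppose this does not happen. If time $t$ is safe, consider the first $D$ partners of any $w$ up to time $t+1$. Each was picked by time $t$, on the first list or on the list of $w$. Fewer than $2r$ of them lie in $B$, so time $t+1$ is safe. By induction all times are safe, and the first list then bounds the number of heavy vertices in $B$. □

**Lemma B.5.** *With $\mathbb P_0$-probability at least $0.98$, $Y_\ell\le(C\ell\log^2m)^\ell$.*

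*Proof.* Given the answers, let $\mu_k$ be the measure on labels with density $L_k\mathbf 1_{\mathcal E}$ relative to the prior. Define
$$\Delta_k=\mathbb E_u[L_k\mathbf 1_{\mathcal E^c}],\qquad\Gamma_k=\max_S(4\nu)^{-|S|}\mu_k(S\subseteq B),$$
where $S$ ranges over sets of at most $\ell$ non-heavy vertices, including the empty set.

Lemma B.4 gives $\mathbb E_0\Delta_k\le m^{-\ell}$. For each size, the maximizing set $S$ is a sequence of picks at time $m$. Lemma B.3 therefore gives $\mathbb E_0\Gamma_k\le\ell+1$. By Markov's inequality, with probability at least $0.98$,
$$\sum_{k<m}\Delta_k\le100m^{1-\ell},\qquad\sum_{k<m}\Gamma_k\le100m(\ell+1).\tag{7}$$

For an edge set $H'$, we have $|Z_k(H')|\le\Delta_k+\int\prod_{e\in H'}|u_e|\,d\mu_k$. With $\Psi=\sum_{e\in H}|u_eu'_e|$, this implies
$$\sum_{H'\subseteq H,\ |H'|=\ell}Z_k(H')^2\le2m^\ell\Delta_k^2+\frac2{\ell!}\iint\Psi^\ell\,d\mu_k(u)\,d\mu_k(u').\tag{8}$$

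On $\mathcal E$, the sum of $|u_v|$ over heavy vertices is at most $r+2\nu D\le2r$. Its sum over the partners of a non-heavy vertex is at most $2r+\nu D\le3r$. Hence
$$\Psi\le4r^2+\Psi',\qquad\Psi'=\sum_{v\text{ not heavy}}a_v|u_vu'_v|,\qquad a_v=\min(\deg_Hv,3r).$$

Since $|u_v|\le\nu+\mathbf 1\{v\in B\}$, each set $S$ as above satisfies $\int\prod_{v\in S}|u_v|\,d\mu_k\le\Gamma_k(5\nu)^{|S|}$. Expand $(\Psi')^\ell$ one vertex at a time, separating new vertices from repeated ones. Using $\sum a_v\le2m$, we obtain
$$\iint(\Psi')^\ell\,d\mu_k\,d\mu_k\le\Gamma_k^2(50\nu^2m+3r\ell)^\ell\le\Gamma_k^2(4r^2)^\ell.$$
The total mass of $\mu_k$ is at most $\Gamma_k$, so the integral in (8) is at most $\Gamma_k^2(8r^2)^\ell$. Summing (8) over $k<m$ and using (7) gives
$$Y_\ell\le2\cdot10^4\left(m^{2-\ell}+m^2(\ell+1)^2(8er^2/\ell)^\ell\right).$$
Since $m\le e^\ell$, this is at most $(C\ell\log^2m)^\ell$. □

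**Lemma B.6.** *Fix $\varepsilon\in(0,1/4]$, let $g=\lceil4/\varepsilon\rceil$, and suppose $\theta\le1/(4g^2)$. For large $n$, a base graph of suitable size drawn from $\mathbb P_0$ or $\mathbb P_1$ can be padded to $n$ vertices by adding at most $\varepsilon n/2$ vertices, using the same rule in both cases. Each entry of the padded graph is computable from $O_\varepsilon(\log^2n)$ base queries. With high probability, all its degrees are computable from $O_\varepsilon(n\log n)$ base queries.*

*Proof.* Let $h=2\lceil64g^3\log n\rceil$. Divide the $n$ vertices into groups, each with $gh$ base vertices and $h$ padding vertices. Leave the remaining $O_\varepsilon(\log n)$ vertices isolated. Padding vertices have no edges within their own group.

Between two groups, the base graph is a $gh\times gh$ matrix of signs. By Hoeffding's inequality, with high probability every row and column sum of every such matrix has absolute value at most $h/(2g)$. Each total sum then has absolute value at most $h^2/2$. We extend each such matrix so that all row and column sums vanish. Any matrix violating these bounds is extended arbitrarily.

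Append $h$ entries to each row to make its sum zero, placing the plus signs in cyclic order across the new columns. This is possible because $h$ and the row sums are even. The sums of the new columns are even, differ by at most two, and have absolute value at most $h/2+2\le h$. Append $h$ rows in the same way.

The remaining $h\times h$ corner now has prescribed numbers of plus signs in its rows and columns. The two prescriptions have the same total, and the column counts differ by at most one. Filling the rows cyclically and then permuting the columns meets both prescriptions.

Each new entry depends on at most $(gh)^2$ base entries. Every vertex in a group is adjacent to exactly half of each other group. The degrees are therefore determined by the at most $ngh$ base pairs that lie within groups. □
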